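# One observed coordinate identifies the neurons of a deep equilibrium estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchida and Ong derived a deep equilibrium model (DEQ) from a hierarchy of Gaussian latent variables with ReLU links, and proposed to read its neurons as the nodes of that hierarchy. This reading requires that the data determine the nodes. We show that they do, at every depth and for all latent widths of at least two. Outside an explicit null set of parameters, the distribution of a *single observed coordinate* determines the depth, the widths, and all weights and biases above that coordinate. Only the order and scale of the neurons and a rotation of the top layer remain free. No injectivity, sparsity, auxiliary variable or mixture prior is needed. We find the exact condition on the widths under which the full observation also determines the scales. We then show that the network and its equilibria can be estimated at rate $N^{-1/2}$ without knowing the architecture. The main tool is that the law of any piecewise affine function of a Gaussian vector determines the Gaussian laws of its affine pieces.

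## 1 Introduction

A deep latent variable model explains an observation by several layers of unobserved causes. Fitting one yields a distribution over observations and a set of hidden neurons. The distribution can be checked against data. The neurons can be interpreted only if networks with the same distribution have the same neurons.

A DEQ (Bai et al., 2019) outputs a fixed point of a parameterised map. Tsuchida and Ong (2022) showed that the stationarity conditions for maximum a-posteriori (MAP) estimation in a hierarchical form of exponential family PCA define a DEQ, which they call deep Principal Equilibrium Dimensions (PED). Its neurons stand for latent variables of a data generating process. They left open whether the data determine those variables. With linear activations they do not, since every layer can be rotated.

The ReLU case lies outside existing theory. Every neuron has its own noise, so the map from noise to observations is not injective, and the latents may far outnumber the observed coordinates. Kivva et al. (2022) consider identifiability unlikely in this regime without further assumptions. We show that the noise in the hidden layers supplies the missing structure.

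**Contributions.**

- The law of a piecewise affine function of a Gaussian vector determines the means and covariances of its affine pieces, with no genericity or injectivity assumption (Theorem 1).
- Under explicit nondegeneracy conditions, one observed coordinate identifies the whole hierarchy above it, including its architecture (Theorem 2).
- Almost every network is the unique smallest model of its distribution, even among degenerate competitors. Its scales are determined if and only if each intermediate layer has at most $d(d+1)/2$ neurons, where $d$ is the width of the layer below (Theorem 3).
- The architecture can be selected consistently, and the weights and DEQ equilibria can be estimated at rate $N^{-1/2}$ (Theorem 4 and Corollary 5).

## 2 Background and notation

**Exponential families.** We write $Y\sim\mathcal D_A(V)$ if, given $V$, the coordinates $Y_i$ are independent with densities $h(y)\exp\big(V_iT(y)-A(V_i)\big)$ from a known minimal regular exponential family. Its canonical parameter space is assumed to contain $[0,\infty)$.

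**Assumption 1.** If $V$ is a random vector in $[0,\infty)^k$ with $k\le 2$, the law of $Y\sim\mathcal D_A(V)$ determines the law of $V$.

For the Gaussian family this follows by dividing characteristic functions. For the Poisson family, the generating function of $Y$ gives the Laplace transform of $(e^{V_i})_i$ on an open set. The assumption fails for the Bernoulli family.

**The hierarchical model.** An *architecture* is a list $D=(d_0,\dots,d_L)$ with $L\ge2$, $d_0\ge1$, $d_1,\dots,d_L\ge 2$ and $d_L\le d_{L-1}$. A *network* $\theta$ consists of weights $W_l\in\mathbb R^{d_{l-1}\times d_l}$ and biases $B_l\in\mathbb R^{d_{l-1}}$. With independent $\varepsilon_l\sim\mathcal N(0,I_{d_l})$, it generates

$$
Z_l=\operatorname{ReLU}(H_{l+1})+\varepsilon_l,\qquad H_l=W_lZ_l+B_l,\qquad Y\sim\mathcal D_A\big(\operatorname{ReLU}(H_1)\big), \tag{1}
$$

for $l=L,\dots,1$, where $H_{L+1}=0$. We call the coordinate $H_{l,i}$ the *gate* $(l,i)$, and $l$ its *level*. Put $S_l=W_lW_l^\top$.

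Unit variances cost no generality. ReLU is positively homogeneous, so dividing each latent by its noise level gives (1), even if these levels are unknown and unequal. The condition $d_L\le d_{L-1}$ is also harmless, since $W_L$ affects $Y$ only through $S_L$.

**Implicit neural networks.** Let $\Theta$ be the Heaviside function. Given an observation $y$, the deep PED layer for (1) outputs a solution of

$$
Z_l=\operatorname{ReLU}(H_{l+1})+W_l^\top r_l,\qquad H_l=W_lZ_l+B_l,\qquad 1\le l\le L, \tag{2}
$$

where $r_1=\Theta(H_1)\odot\big(T(y)-A'(\operatorname{ReLU}(H_1))\big)$ and $r_l=\Theta(H_l)\odot\big(Z_{l-1}-\operatorname{ReLU}(H_l)\big)$ for $l\ge2$. Tsuchida and Ong interpret the factors $\Theta(H_l)$ as dropout.

## 3 Identifiability of deep PED

### 3.1 Piecewise affine functions of a Gaussian vector

Call $f:\mathbb R^n\to\mathbb R^d$ *piecewise affine* if $\mathbb R^n$ is covered by finitely many polyhedra $K$ with nonempty disjoint interiors, and $f(x)=m_K+F_Kx$ in the interior of each. The *branches* of $f$ are the pairs $(m_K,F_KF_K^\top)$. They are the means and covariances that the pieces would produce if applied to a whole standard Gaussian vector.

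**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R^d$ and $f':\mathbb R^{n'}\to\mathbb R^d$ be piecewise affine, and let $g,g'$ be standard Gaussian. If $f(g)$ and $f'(g')$ have the same law, then $f$ and $f'$ have the same set of branches.*

The proof is given in Appendix A. It separates the pieces by the algebraic structure of the moment generating function, so their images may overlap completely. It also recovers information about the facets between pieces, which we need next.

### 3.2 Recovering the network

**Setup.** Two networks of depth $L$ are *equivalent*, written $\theta\sim\theta'$, if there are square matrices $M_1=I,M_2,\dots,M_L$, each a permutation matrix times a positive diagonal matrix, such that

$$
B_l'=M_lB_l,\quad S_l'=M_lS_lM_l^\top\quad(l\le L),\qquad W_l'=M_lW_lM_{l+1}^{-1}\quad(l<L). \tag{3}
$$

We have $H_l=W_l\operatorname{ReLU}(H_{l+1})+B_l+\mathcal N(0,S_l)$. Hence (3) implies that $(Y',H_2',\dots,H_L')$ has the law of $(Y,M_2H_2,\dots,M_LH_L)$. Equivalent networks share $d_0,\dots,d_{L-1}$ and the rank of $S_L$, which is $d_L$ when $W_L$ has full rank.

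A *pattern* is a list $P=(P_2,\dots,P_L)$, where the *mask* $P_l$ is any set of gates of level $l$. We also view $P_l$ as a diagonal $0/1$ matrix. Replacing each $\operatorname{ReLU}(H_l)$, $l\ge2$, by $P_lH_l$ gives a linear network with jointly Gaussian gates $H^P_{l,i}$.

The vector $H_l^P$ depends on $P$ only through $P|_l$, the list $P_{l+1},P_{l+2},\dots$ stopped after its first empty mask. Let $U^P_{l,i}=H^P_{l,i}/\operatorname{sd}(H^P_{l,i})$ and $\mu^P_{l,i}=\mathbb E\,U^P_{l,i}$.

**Assumption 2.**

- (a) The rows of each $W_l$ are nonzero and pairwise linearly independent. Any three rows of $(W_l,B_l)$ are linearly independent.
- (b) Every $\mu^P_{l,i}$ is nonzero, and $|\mu^P_{l,i}|$ determines $(l,i,P|_l)$.

For any gates $(k,j)$ and $(l,i)$ with $k<l$, among patterns with $P_{k+1},\dots,P_l$ nonempty:

- (c) $\operatorname{Cov}(H^P_{k,j},H^P_{l,i})\ne0$.
- (d) For fixed $P|_l$, the number $\mathbb E[H^P_{k,j}\mid H^P_{l,i}=0]$ determines $P_{k+1},\dots,P_{l-1}$ and $P_l\setminus\{i\}$.

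We call such a network *regular*. The assumption excludes finitely many polynomial coincidences and places no restriction on the size of the weights.

**Results.** Assumption 1 is in force throughout.

**Theorem 2.** *Let $\theta$ and $\theta'$ be regular networks of any architectures.*

1. *If $Y_1$ and $Y_1'$ have the same law, the networks obtained by deleting all other observed coordinates are equivalent.*
2. *$Y$ and $Y'$ have the same law if and only if $\theta\sim\theta'$.*

The proof is given in Appendices B and C. The branches of an output are the laws of its linear networks, but Theorem 1 returns them without their patterns. The facets tell us which branches differ in one gate, at which level that gate lies, and on which side it is active. This reduces the problem to the same one with one layer fewer.

We next allow degenerate competitors and ask when the scales in (3) are free. Define

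$$
e(D)=\sum_{l=1}^{L-1}\max\Big\{0,\;d_l-\tfrac12d_{l-1}(d_{l-1}+1)\Big\},\qquad n(D)=\sum_{l=1}^Ld_{l-1}(d_l+1)-\binom{d_L}2-e(D).
$$

The proof shows that $n(D)$ is the number of parameters left after removing the equivalence.

**Theorem 3.** *For every architecture $D$, Lebesgue-almost every $\theta$ has the following properties.*

1. *It is regular.*
2. *Any network $\theta'$ with the same law of $Y$, regular or not, has an architecture $D'$ with $n(D')\ge n(D)$. If equality holds, then $D'=D$ and $\theta'\sim\theta$.*
3. *Within $D$, the law of $Y$ determines $\theta$ up to permutations of hidden neurons and an orthogonal transformation of $Z_L$ if and only if*

$$
d_l\le \tfrac12\, d_{l-1}(d_{l-1}+1)\qquad\text{for all }1\le l<L. \tag{4}
$$

*When (4) fails, an $e(D)$-dimensional family of rescalings also preserves the law.*

The proof is given in Appendix D. The threshold arises because the noise in layer $l$ is seen only through the symmetric matrix $S_l$.

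### 3.3 Estimating the neurons

Let $\mathbb P_\theta$ be the law of $Y$, and let $\mathbb P_N$ be the empirical law of $N$ independent observations. Write

$$
\|\mathbb P-\mathbb P'\|=\sup_{i,j,a,b}\big|(\mathbb P-\mathbb P')(Y_i\le a,\,Y_j\le b)\big|.
$$

Suppose the parameters lie in a known interval $[-\Gamma,\Gamma]$. For each architecture, minimise $\|\mathbb P_\theta-\mathbb P_N\|$ subject to this bound. Among architectures whose minimum is at most $N^{-1/3}$, choose one with the least $n(D)$, and let $\hat\theta_N$ be a minimiser for it. If none qualifies, choose $\hat\theta_N$ arbitrarily.

**Theorem 4.** *For every $D$ and almost every $\theta$ with entries in $[-\Gamma,\Gamma]$, the selected architecture equals $D$ with probability tending to one. On that event there is a network $\tilde\theta_N\sim\hat\theta_N$ such that $\tilde\theta_N-\theta=O_P(N^{-1/2})$.*

**Corollary 5.**

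1. *If $\theta\sim\theta'$, then for every $y$ the maps $H_l\mapsto M_lH_l$ give a bijection between their solutions of (2).*
2. *In Theorem 4, fix $y$ and a solution of (2) for $\theta$ at which no gate is zero. With probability tending to one, $\tilde\theta_N$ has a solution within $O_P(N^{-1/2})$ of it.*

The proofs are given in Appendix E. For regular networks, the data distribution therefore determines the equilibrium dropout masks up to order, and the equilibrium activations up to order and scale. For almost every network satisfying (4), it also determines the equilibrium latents $Z_l$, up to order and the top rotation.

### 3.4 Related work and other considerations

Model (1) is close to the nonlinear Gaussian belief networks of Frey and Hinton (1999) and the deep latent Gaussian models of Rezende et al. (2014). Wu et al. (2019) learn the distribution generated by a single ReLU layer.

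**Identifiable generative models.** Khemakhem et al. (2020) use an injective decoder and an auxiliary variable. Kivva et al. (2022) remove the auxiliary variable for weakly injective piecewise affine decoders. The closest work we know is Wu (2026), who allows non-injective decoders. That work uses a Gaussian mixture prior with trivial symmetry group, together with contrast conditions on the decoder. These results concern the latent law and the decoder as a function. Ours use a standard Gaussian input and recover the internal layers. Results for latent hierarchies rely on pure children or shrinking widths (Kong et al., 2023; Lee and Gu, 2025).

**Networks with observed inputs.** Fefferman (1994), Phuong and Lampert (2020), Rolnick and Kording (2020), and Grillo and Montúfar (2026) recover parameters from the input-output map. Here the inputs are never seen. The hidden noise is essential for a statement about almost every network. Without it, a gate below the top level with negative weights and bias is never active, and this happens on an open set of parameters.

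**Sources of the method.** Theorem 1 extends the recovery of the components of a Gaussian mixture (Yakowitz and Spragins, 1968). Identification from one piecewise affine statistic was studied for maxima by Anderson and Ghurye (1977). Our proof uses iterated integrals (Chen, 1977) and adapts the independence argument of Deneufchâtel et al. (2011). Its essential input is Liouville's observation that a Gaussian has no elementary antiderivative. Appendix D uses products along paths, as in Stock and Gribonval (2023). Appendix E uses the relations of Varchenko and Gelfand (1987).

## 4 Illustration on two hidden neurons

Take $D=(1,2,2)$. The output gate can be written as

$$
H_1=b+\sqrt S\,\varepsilon+\kappa_1\operatorname{ReLU}(U_1)+\kappa_2\operatorname{ReLU}(U_2),
$$

where $U_j\sim\mathcal N(\mu_j,1)$ have correlation $\varrho$ and $\varepsilon$ is an independent standard Gaussian. For a regular network, the law of $Y$ determines the last two columns of the following table, with the rows in unknown order. The facet labels are defined in Appendix A.

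| Mask | Branch (mean, variance) | Facet labels $(\alpha,c)$ |
|---|---|---|
| $\emptyset$ | $(b,\ S)$ | none |
| $\{1\}$ | $(b+\kappa_1\mu_1,\ S+\kappa_1^2)$ | $(\kappa_1,\mu_1),\ (-\varrho\kappa_1,-\mu_2)$ |
| $\{2\}$ | $(b+\kappa_2\mu_2,\ S+\kappa_2^2)$ | $(-\varrho\kappa_2,-\mu_1),\ (\kappa_2,\mu_2)$ |
| $\{1,2\}$ | $(b+\kappa_1\mu_1+\kappa_2\mu_2,\ S+\kappa_1^2+2\varrho\kappa_1\kappa_2+\kappa_2^2)$ | $(\kappa_1+\varrho\kappa_2,\mu_1),\ (\kappa_2+\varrho\kappa_1,\mu_2)$ |

The branches alone are not enough, since negating $\kappa_1$, $\mu_1$ and $\varrho$ leaves them unchanged. Now match two labels when they have opposite $c$ and the same value of $\text{mean}-\alpha c$. Only the last row has both labels matched, and it gives $\mu_1,\mu_2$. Adding matched values of $\alpha$ gives $\kappa_1,\kappa_2$, and $\varrho,b,S$ follow. These are the $n(D)=7$ identifiable parameters.

For larger networks, Theorem 3 gives the following.

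| Architecture | $n(D)$ | Free scales $e(D)$ |
|---|---|---|
| $(50,30,2)$, used by Tsuchida and Ong | 1639 | 0 |
| $(3,6,21,231,2)$ | 5717 | 0 |
| $(1,100,100,10)$ | 11157 | 99 |

## 5 Discussion and conclusion

We showed that the neurons of deep PED are determined by the data distribution, however many of them there are, and that they can be estimated at the parametric rate. This gives the graphical model interpretation of the DEQ a statistical basis.

The results are not computational. We do not bound the constant in Theorem 4, and we do not claim that joint MAP training attains its rate. Related noiseless models are hard to learn by statistical queries (Chen et al., 2022). The proofs use exact Gaussian noise and piecewise linearity. They do not cover smoothed ReLUs, Bernoulli observations or latent layers of width one. Theorem 1 applies to every ReLU generator with a Gaussian input, so it may also be useful for non-injective decoders without hidden noise.

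## Appendix A. Gaussian integrals over polyhedra

Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$. For a polyhedron $K\subseteq\mathbb R^n$ with nonempty interior and $a\in\mathbb R^n$, put

$$
\Psi_{K,a}(s)=\int_K\varphi_n(x-sa)\,dx>0,\qquad s\in\mathbb R.
$$

For $n=0$ this is the constant $1$. Let $\mathcal V$ be the real span of these functions over all $n,K,a$. Let $\mathcal Q$ be the set of real polynomials $q$ of degree at most two with $q(0)=0$.

Write $K=\bigcap_F\{x:\nu_F\cdot x+c_F\ge0\}$, where $F$ runs over the facets and $|\nu_F|=1$. Put $\alpha_F=a\cdot\nu_F$. The divergence theorem gives

$$
\Psi_{K,a}'(s)=\sum_F\alpha_F\int_F\varphi_n(x-sa)=\sum_F\alpha_F\,\varphi_1(c_F)\,e^{-\alpha_Fc_Fs-\alpha_F^2s^2/2}\,\Psi_F(s). \tag{5}
$$

Here $\Psi_F>0$ is the function of the same form in dimension $n-1$, defined by the projections of $F$ and $a$ onto $\nu_F^\perp$.

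**Lemma 1.** *If a finite sum $\sum_qe^{q}\Psi_q$ vanishes identically, with distinct $q\in\mathcal Q$ and $\Psi_q\in\mathcal V$, then every $\Psi_q$ is zero.*

*Proof.* Call $e^q$ a *letter* if $q\in\mathcal Q$ has degree exactly two. For words in these letters, define $I_\emptyset=1$ and $I_{xu}(s)=\int_0^sx(t)I_u(t)\,dt$, where $x$ is a letter and $u$ a word. The terms of (5) with $\alpha_F=0$ vanish, and the other exponentials are letters. By induction on $n$, every element of $\mathcal V$ is a real linear combination of the $I_u$.

Let $\mathcal E=\bigoplus_{q\in\mathcal Q}\mathbb R[s]e^q$. This is a ring closed under differentiation. The sum is direct because its terms have different growth as $s\to+\infty$. We use two consequences of $(pe^q)'=(p'+q'p)e^q$.

(i) *No nontrivial real combination of letters is the derivative of an element of $\mathcal E$.* Indeed, $p'+q'p$ is nonconstant when $p\ne0$ and $\deg q=2$.

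(ii) *A nonzero ideal of $\mathcal E$ that is closed under differentiation contains $1$.* Take a nonzero element with the fewest exponentials, and multiply by some $e^{-q}$ so that one term is a polynomial. Repeated differentiation removes this term and no other. By minimality there was no other term. A suitable derivative of the polynomial is a nonzero constant.

We claim that the $I_u$ are linearly independent over $\mathcal E$. Suppose not, and restrict to the finitely many letters in one nontrivial relation. Order their words by length and then lexicographically. The finitely supported families $f=(f_u)$ in $\mathcal E$ with $\sum_uf_uI_u=0$ form an $\mathcal E$-module. Differentiating a relation gives another, $\partial f$, with

$$
(\partial f)_u=f_u'+\sum_xx\,f_{xu}.
$$

Let $v$ be the least word such that some nonzero relation is supported on words $\le v$. For a relation with this support, $(\partial f)_u=f_u'$ whenever $u$ is at least as long as $v$. The coefficients $f_v$ of such relations thus form a nonzero ideal closed under differentiation. By (ii) we may take $f_v=1$.

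Then $v\ne\emptyset$, and $\partial f$ is supported on words $<v$, so $\partial f=0$. Hence $f_u$ is constant for every $u$ of the same length as $v$. Writing $v=x_0u_0$, we get $f_{u_0}'=-\sum_xf_{xu_0}\,x$, with constant coefficients of which one is $f_v=1$. This contradicts (i) and proves the claim.

Finally, write $\Psi_q=\sum_ua_{q,u}I_u$ with real $a_{q,u}$. The claim gives $\sum_qa_{q,u}e^q=0$ for each $u$, so all $a_{q,u}$ vanish. ∎

*Proof of Theorem 1.* First let $d=1$, with $f=m_K+a_K\cdot x$ on $K$. Completing the square gives

$$
\mathbb E\,e^{sf(g)}=\sum_{(m,v)}e^{ms+vs^2/2}\,\Psi_{m,v}(s),\qquad \Psi_{m,v}=\sum_{K:\,(m_K,|a_K|^2)=(m,v)}\Psi_{K,a_K},
$$

where $(m,v)$ runs over the branches. Each $\Psi_{m,v}$ is positive. By Lemma 1, the law determines the branches and the functions $\Psi_{m,v}$.

For general $d$, fix a branch $(m,\Sigma)$ of $f$. For every $t\in\mathbb R^d$, the scalar case gives a branch $(m',\Sigma')$ of $f'$ with $t\cdot m=t\cdot m'$ and $t^\top\Sigma t=t^\top\Sigma't$. Finitely many proper algebraic sets cannot cover $\mathbb R^d$, so one branch works for all $t$. It equals $(m,\Sigma)$. The reverse inclusion is symmetric. ∎

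**The profile.** Let $f$ be scalar. By (5) and Lemma 1, each branch has a unique expansion $\Psi_{m,v}'=\sum_qe^q\Phi_q$ with $\Phi_q\in\mathcal V$. Call $(\alpha,c)$ a *facet label* of the branch if

$$
\alpha\,\Phi_q(0)>0\qquad\text{for }q(s)=-\alpha cs-\alpha^2s^2/2.
$$

When $\alpha\neq0$, the exponent $q$ determines $(\alpha,c)$ up to a common sign, and the inequality selects that sign. The *profile* of $f$ is its set of branches, each with its facet labels. We have shown that **the law of $f(g)$ determines the profile**.

## Appendix B. The profile of a regular network

Let $\theta$ be regular with $d_0=1$, and regard $H_1$ as a function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$. Here and in Lemma 4 we also allow $L=1$. In that case $H_1$ is Gaussian and has one branch with no labels.

For $l\ge2$, the equations $(W_lz+B_l)_i=0$ define an arrangement of distinct hyperplanes in $\mathbb R^{d_l}$. Let $\mathcal P_l$ be the set of masks $\{i:(W_lz+B_l)_i>0\}$ of its open regions, and let $\mathcal P_l^*=\mathcal P_l\setminus\{\emptyset\}$. Say that $i$ *borders* $P_l\in\mathcal P_l$ if adding or removing $i$ gives another element of $\mathcal P_l$. The facets of a region correspond to the gates that border it.

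**Lemma 2.**

1. *For any $i\ne j$ there is a set $J$ containing neither, such that $J$, $J\cup\{i\}$, $J\cup\{j\}$ and $J\cup\{i,j\}$ all lie in $\mathcal P_l$. In particular $|\mathcal P_l^*|\ge3$.*
2. *Any two elements of $\mathcal P_l^*$ are joined by a path in $\mathcal P_l^*$ that changes one gate at a time.*

*Proof.* By Assumption 2(a), hyperplanes $i$ and $j$ meet transversally at some point that lies on no other hyperplane. The four regions around it give part 1. Two regions whose masks contain $i$ are joined by a generic segment inside the half-space where gate $i$ is positive. By part 1, any two such half-spaces share a region. This gives part 2. ∎

The *height* of a pattern is the level of its first empty mask, or $L+1$ if it has none. Patterns of height $L+1$ are *live*.

**Lemma 3.** *The branches of $H_1$ correspond bijectively to the lists $P|_1$ with $P\in\prod_l\mathcal P_l$. The branch of $P$ consists of the mean and variance of $H_1^P$. If $P$ has height $k$, its facet labels are exactly*

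$$
(\alpha,c)=\varsigma\,\big(\operatorname{Cov}(H_1^P,U^P_{l,i}),\ \mu^P_{l,i}\big),\qquad 2\le l<k,\quad i\text{ borders }P_l, \tag{6}
$$

*where $\varsigma=1$ if $i\in P_l$ and $\varsigma=-1$ otherwise. The profile determines which branches are live.*

*Proof.* Let $K_P$ be the polyhedron on which $H^P_{l,i}\ge0$ for $i\in P_l$ and $H^P_{l,i}\le0$ for $i\notin P_l$, for all $l\ge2$. By downward induction on $l$, the network agrees with its linear version on $K_P$.

The map $\varepsilon\mapsto(Z_1^P,\dots,Z_L^P)$ is affine and block triangular with identity diagonal, so it is a bijection. It carries $K_P$ onto the product of $\mathbb R^{d_1}$ with one polyhedron from each arrangement. Hence $K_P$ has nonempty interior exactly when $P\in\prod_l\mathcal P_l$, and its facets are then indexed by the $(l,i)$ with $i$ bordering $P_l$. Distinct lists $P|_1$ give distinct branches by Assumption 2(b).

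The numbers $(\alpha_F,c_F)$ of the facet $(l,i)$ are given by the formula in (6). If $l\ge k$, then $\alpha_F=0$, since $H_1^P$ involves only $\varepsilon_1,\dots,\varepsilon_{k-1}$ and $U^P_{l,i}$ only $\varepsilon_l,\dots,\varepsilon_L$. If $l<k$, then $\alpha_F\ne0$ by Assumption 2(c), and the pair depends only on $P|_1$. Different gates have different $|c_F|$, and therefore different exponents in (5). Each exponent thus collects only terms with the sign of $\alpha_F$. This proves (6).

Link two branches if they have labels with the same $|c|$. By Assumption 2(b), linked branches have the same height. By Lemma 2(2), all branches of one height are connected by links. If height $k$ occurs, it has $\prod_{2\le l<k}|\mathcal P_l^*|$ branches, a number that increases strictly with $k$. So the live branches form the unique largest component. ∎

The *live profile* is the set of live branches with their labels.

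## Appendix C. Proof of Theorem 2

We will use the following uniqueness remark twice. For regular $\theta$, the identities $B_l'=M_lB_l$ and $S_l'=M_lS_lM_l^\top$ determine $M_l$. Indeed, the ratios $B_{l,i}/\sqrt{S_{l,ii}}$ are among the numbers $\mu^P_{l,i}$, so they are distinct and fix the permutation. The diagonal of $S_l'$ then fixes the scales.

**Lemma 4.** *Regular networks $\theta,\theta'$ with one output and the same live profile are equivalent.*

*Proof.* We use induction on $L$, for all $L'$. If $L=1$ there are no labels, so $L'=1$ and the single branch is $(B_1,S_1)=(B_1',S_1')$. Now let $L,L'\ge2$. All branches below are live.

*Step 1: adjacency.* A *wall* is a value of $|c|$ in the live profile. By Assumption 2(b), it specifies a gate $(l,i)$ and the masks above level $l$. Its two *sides* are the sets of branches having a label with second entry $|c|$ and $-|c|$ respectively. Both are nonempty by Lemma 2(1).

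For a branch with mean $m$, (6) gives

$$
m-\alpha c=\mathbb E[H_1^P\mid H^P_{l,i}=0].
$$

Call two branches *neighbours* across a wall if they lie on opposite sides and have the same $m-\alpha c$. By Assumption 2(d), neighbours have patterns that differ exactly in the gate of the wall. The converse holds because two such linear networks agree where that gate is zero. So the live profile determines which patterns differ in one gate.

*Step 2: the lowest level.* We claim that a wall has level at least $3$ if and only if one of its sides contains both sides of some wall.

Write a pattern as $(E,Q)$, where $E=P_2$ and $Q=(P_3,\dots,P_L)$. Call $\mathcal P_2^*\times\{Q\}$ a *block*. Each level 2 wall has both sides in one block. Each side of a higher wall is a union of blocks, so it contains both sides of a level 2 wall.

Conversely, a side of the wall of gate $(2,i)$ lies in one block, and gate $i$ has constant status on it. It cannot contain both sides of a higher wall, since these lie in different blocks. It cannot contain both sides of a level 2 wall in its own block either. By Lemma 2(1), those sides always include a mask containing $i$ and a mask omitting $i$. This proves the claim.

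Thus the live profile determines the level 2 walls. By Lemma 2(2), it also determines the blocks, as the components of the neighbour relation across those walls.

*Step 3: one block.* Fix a block, with upper masks $Q$ in $\theta$ and $Q'$ in $\theta'$. It has $d_1$ walls of level 2. Hence $d_1'=d_1$, and the walls give a bijection $\pi_Q$ between the level 2 gates of the two networks. For this step, relabel so that $\pi_Q$ is the identity.

Let $w_j$ be the entries of $W_1$. Put

$$
\kappa_j=w_j\operatorname{sd}(H^Q_{2,j}),\qquad \varrho_{ij}=\operatorname{Cov}(U^Q_{2,i},U^Q_{2,j}),\qquad \mu_j=\mu^Q_{2,j}.
$$

Assumption 2(c), applied to the mask $\{j\}$, gives $\kappa_j\ne0$. The label of the mask $E$ at wall $i$ is $\varsigma\big(\sum_{j\in E}\kappa_j\varrho_{ij},\,\mu_i\big)$.

Write $\mu_i'=\tau_i\mu_i$ with $\tau_i=\pm1$, and let $E'$ be the mask in $\theta'$ of the branch with mask $E$ in $\theta$. If $i$ borders $E$, comparing $c$ gives $\varsigma'=\tau_i\varsigma$. In both networks, the status of $i$ changes between neighbours exactly when wall $i$ is crossed. The block is connected, so throughout it

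$$
\mathbf 1_{i\in E'}=\mathbf 1_{i\in E}\ \text{ if }\tau_i=1,\qquad \mathbf 1_{i\in E'}=1-\mathbf 1_{i\in E}\ \text{ if }\tau_i=-1.
$$

Comparing $\alpha$ gives, whenever $i$ borders $E$,

$$
\sum_j\mathbf 1_{j\in E'}\,\kappa_j'\varrho_{ij}'=\tau_i\sum_j\mathbf 1_{j\in E}\,\kappa_j\varrho_{ij}. \tag{7}
$$

For any $i$ and $j$, possibly equal, Lemma 2(1) provides two nonempty masks that are bordered by $i$ and differ only in $j$. Subtracting their equations (7) gives

$$
\tau_j\kappa_j'\varrho_{ij}'=\tau_i\kappa_j\varrho_{ij}.
$$

Taking $j=i$ yields $\kappa'=\kappa$, and then $\varrho_{ij}'=\tau_i\tau_j\varrho_{ij}$. Substituting back into (7) leaves $\sum_{j\in E_-}\kappa_j\varrho_{ij}=0$, where $E_-=\{j:\tau_j=-1\}$. This sum is $\operatorname{Cov}\big(H_1^{(E_-,Q)},U^Q_{2,i}\big)$, so Assumption 2(c) forces $E_-=\emptyset$.

Therefore $E'=E$ and $(\kappa',\varrho',\mu')=(\kappa,\varrho,\mu)$. Any branch $(m,v)$ of the block satisfies

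$$
m=B_1+\sum_{j\in E}\kappa_j\mu_j,\qquad v=S_1+\sum_{i,j\in E}\kappa_i\kappa_j\varrho_{ij}.
$$

Hence $B_1'=B_1$ and $S_1'=S_1$.

*Step 4: matching the blocks.* Suppose $Q$ and $\tilde Q$ differ in one gate. For each $E\in\mathcal P_2^*$, the branches $(E,Q)$ and $(E,\tilde Q)$ are neighbours across a wall of level at least 3. They therefore have the same level 2 mask in $\theta'$, so $\pi_Q(E)=\pi_{\tilde Q}(E)$ by Step 3. Using two masks that differ only in $i$ gives $\pi_Q(i)=\pi_{\tilde Q}(i)$. By Lemma 2(2), all the $\pi_Q$ coincide, and we relabel so that they are the identity.

Since $\kappa_j'=\kappa_j$, the ratio $t_j=w_j/w_j'$ is positive. With $M_2=\operatorname{diag}(t_j)$ we have $W_1'=W_1M_2^{-1}$.

*Step 5: removing a layer.* The variable $t_jH_{2,j}$ is the output of a regular network of depth $L-1$, whose live branches are indexed by the blocks. In block $Q$, the variable $w_jH^Q_{2,j}$ has mean $\kappa_j\mu_j$ and variance $\kappa_j^2$.

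Choose $E\not\ni j$ with $E$ and $E\cup\{j\}$ in $\mathcal P_2^*$. Then

$$
w_jH^Q_{2,j}=H_1^{(E\cup\{j\},Q)}-H_1^{(E,Q)}.
$$

By (6), its labels are obtained from the labels of level at least 3 of these two branches, by keeping $c$ and subtracting the values of $\alpha$. All these numbers agree for $\theta$ and $\theta'$. Dividing by $w_j'$ shows that $t_jH_{2,j}$ and $H_{2,j}'$ have the same live profile.

By induction $L'=L$, and for each $j$ there are matrices $M_3,\dots,M_L$ giving (3) above level 2 and for row $j$ of level 2. By the uniqueness remark, they do not depend on $j$.

It remains to compare the off-diagonal entries of $S_2$. Equality of $\kappa$ and $\varrho$ gives $\operatorname{Cov}(H_2'^{\,Q'})=M_2\operatorname{Cov}(H_2^Q)M_2^\top$. For $L=2$ this is the required identity. For $L>2$, the image of $Q$ under the permutations in $M_3,\dots,M_L$ has the same value of $\mu'_{2,j}$ as $Q'$, so it equals $Q'$ by Assumption 2(b). Now

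$$
S_2=\operatorname{Cov}(H_2^Q)-W_2P_3\operatorname{Cov}(H_3^Q)P_3W_2^\top
$$

gives $S_2'=M_2S_2M_2^\top$. ∎

**Lemma 5.** *Let $\theta$ be regular and $\theta'$ arbitrary. Let $I$ be a set of one or two observed coordinates. If $Y_I$ and $Y_I'$ have the same law, so do $H_{1,I}$ and $H_{1,I}'$.*

*Proof.* By Assumption 1, the two laws agree on $(0,\infty)^I$. The vector $H_{1,I}$ has an independent nondegenerate Gaussian summand, so its density is positive and real analytic. Hence $H_{1,I}'$ is not confined to a proper affine subspace, and the rows $I$ of $W_1'$ are independent. It therefore has a real analytic density too. The densities agree on an open set, and so everywhere. ∎

*Proof of Theorem 2.* By Lemma 5, the laws of $H_{1,1}$ and $H_{1,1}'$ agree. By Appendix A and Lemma 3, so do their live profiles. Lemma 4 gives part 1.

For part 2, apply part 1 to each coordinate. By the uniqueness remark, the resulting $M_2,\dots,M_L$ are the same each time. This gives (3) except for the off-diagonal entries of $S_1$. These follow from Lemma 5 and

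$$
S_1=\operatorname{Cov}(H_1)-\operatorname{Cov}\big(W_1\operatorname{ReLU}(H_2)\big).
$$

The converse was noted after (3). ∎

This proof and the next use only the laws of the pairs $(Y_i,Y_j)$.

## Appendix D. Proof of Theorem 3

**Part 1.** Assumption 2 asks that finitely many rational functions of $\theta$, with rational coefficients, be nonzero. It suffices to show that none vanishes identically. This is clear for (a), since $d_l\ge2$. For the others, take all weights positive. Means are then linear forms in the biases, and covariances do not involve the biases.

For (b), the biases appearing in $\mu^P_{l,i}$ are $B_{l,i}$ and those of the gates listed in $P|_l$. This set determines $(l,i,P|_l)$, so different triples give nonzero linear forms that are not equal up to sign.

For (c), the covariance is an entry of $W_kP_{k+1}\cdots W_{l-1}P_l\operatorname{Cov}(H_l^P)$, which is positive.

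For (d), let $k<t\le l$ and $(t,u)\ne(l,i)$. The coefficient of $B_{t,u}$ in the conditional mean is $(W_kP_{k+1}\cdots W_{t-1}P_t)_{ju}$. It is nonzero exactly when $u\in P_t$.

Thus the regular networks form an open set of full measure.

**The equivalence classes.** Consider networks of architecture $D$, and write $M_{l+1}=\Pi_l\Lambda_l$, with $\Pi_l$ a permutation and $\Lambda_l$ positive diagonal. For $l<L$, the formulas for $W_l'$ and $S_l'=W_l'W_l'^\top$ in (3) are compatible exactly when

$$
W_l(\Lambda_l^{-2}-I)W_l^\top=0. \tag{8}
$$

At the top, (3) says that $W_L'=M_LW_LO$ for an orthogonal $O$.

Matrices $ww^\top$ span the symmetric matrices. So, for almost every $W_l$, the linear map $x\mapsto W_l\operatorname{diag}(x)W_l^\top$ has the maximal rank $\min\{d_l,\,d_{l-1}(d_{l-1}+1)/2\}$. The positive solutions of (8), over all $l<L$, then form a manifold of dimension $e(D)$. It is a single point exactly when (4) holds.

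Since the biases are nonzero and $W_L$ almost surely has full column rank, the resulting network determines $(\Lambda_l)$ and $O$ smoothly, for fixed permutations. The class therefore has dimension $e(D)+\binom{d_L}2$. Part 3 follows once part 2 is proved.

**Part 2.** Let $\mathcal R_D$ be the $\mathbb Q$-algebra of polynomials in $\theta$ generated by the entries of

$$
\mathbb EH_1^P=\sum_lG_l^PB_l,\qquad \operatorname{Cov}(H_1^P)=\sum_lG_l^PS_l(G_l^P)^\top, \tag{9}
$$

over all patterns, where $G_1^P=I$ and $G_l^P=W_1P_2\cdots W_{l-1}P_l$.

*The transcendence degree of $\mathcal R_D$ is $n(D)$.* Define the *normalised parameters* by applying the formulas (3) with $M_l=\operatorname{diag}(B_l)^{-1}$ for $l\ge2$, allowing negative entries. The quantities (9) are polynomials in them.

Conversely, take singletons for $P_2,\dots,P_{l-1}$, at most two gates for $P_l$, and empty masks above. Taking differences shows that $\mathcal R_D$ contains $pB_{l,i}$, where $p$ is the product of the weights along any path from an output to gate $(l,i)$. It also contains $S_1$, and $p\tilde pS_{l,ij}$ for paths to $(l,i)$ and $(l,j)$ that agree below level $l$. Every normalised parameter is a ratio of products of these elements.

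Hence the normalised parameters generate the fraction field of $\mathcal R_D$. Its transcendence degree is the generic rank of the map from $\theta$ to those parameters. Near a generic $\theta$, the fibre of this map consists of the equivalent networks with trivial permutations. The dimension found above shows that the rank is $n(D)$.

*The law determines the field generated by (9).* Let $\mathbb F(\theta)\subset\mathbb R$ be the field generated by the values of (9). Suppose $\theta$ is regular. The branches of the variables $H_{1,i}+H_{1,j}$, $i\le j$, generate a field that contains the values of (9) for all $P\in\prod_l\mathcal P_l$.

The expressions (9) have degree at most two in the indicators of each mask. A multilinear polynomial of degree at most two is recovered from its values on $\mathcal P_l$ by rational linear operations. Indeed, the four masks in Lemma 2(1) give its quadratic coefficients, adjacent masks then give its linear coefficients, and any mask gives its constant. Applying this one level at a time shows that the branches generate $\mathbb F(\theta)$.

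If $\theta'$ has the same law, it has the same branches by Lemma 5 and Theorem 1. Each branch of $\theta'$ comes from one of its patterns. Thus $\mathbb F(\theta)\subseteq\mathbb F(\theta')$.

*Conclusion.* Almost every $\theta$ has algebraically independent coordinates. For such $\theta$,

$$
n(D)=\operatorname{trdeg}\mathbb F(\theta)\le\operatorname{trdeg}\mathbb F(\theta')\le n(D').
$$

Suppose equality holds. The quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree, so evaluation at $\theta'$ is injective on $\mathcal R_{D'}$. In particular all biases of $\theta'$ are nonzero, and evaluation extends to an embedding of the fraction field.

Each condition in Assumption 2 can be written in terms of the $B_l$, the $S_l$, and the $W_l$ with $l<L$. For (a), use principal minors of $S_l$ and $S_l+B_lB_l^\top$. The conditions are unchanged when gates are rescaled by nonzero reals, so they can be tested on the normalised parameters. By part 1, each asserts that a nonzero element of the fraction field has a nonzero value. This holds at $\theta'$ by injectivity.

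So $\theta'$ is regular, and $\theta'\sim\theta$ by Theorem 2. Finally, $n(D)$ increases strictly with $d_L\le d_{L-1}$ when the other widths are fixed, so $D'=D$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 5

Let $\Omega$ be the set of regular networks of architecture $D$ for which, in every layer, any set of at most $d_l$ rows of $W_l$ is independent, and so is any set of at most $d_l+1$ rows of $(W_l,B_l)$. It is open and has full measure. Let $\mathcal F$ be the family of functions $\theta\mapsto\mathbb P_\theta(Y_i\le a,Y_j\le b)$. These are continuous on the whole parameter space by dominated convergence.

**Lemma 6.** *Every $F\in\mathcal F$ is real analytic on $\Omega$.*

*Proof.* We have $F=\mathbb E\,\psi(H_{1,i},H_{1,j})$ for a fixed bounded $\psi$. Write this as a sum over patterns of integrals in $(Z_1,\dots,Z_L)$. Each integrand is the product of $\psi$, a nondegenerate Gaussian density, and a polynomial in the indicators $x_{l,u}=\mathbf 1\{H_{l,u}>0\}$, $l\ge2$.

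Any $d_l+1$ gates of level $l$ satisfy an identity $\sum_ua_uH_{l,u}=1$ with all $a_u\ne0$. Hence

$$
\prod_{a_u<0}x_{l,u}\prod_{a_u>0}(1-x_{l,u})=0.
$$

These relations are locally constant in $\theta$. They reduce the polynomial to monomials with at most $d_l$ indicators from each level.

For each such monomial, use its gates and $H_{1,i},H_{1,j}$ as coordinates, completed by some of the original coordinates. The domain of integration and $\psi$ then no longer depend on $\theta$. The Gaussian density has analytic mean and positive definite analytic covariance. The integral extends holomorphically to a complex neighbourhood of $\theta$ by dominated convergence. ∎

**Lemma 7.** *For almost every $\theta$ there are $\delta,C>0$ with the following property. Every $\theta'$ of the same architecture, with entries in $[-\Gamma,\Gamma]$ and $\|\mathbb P_{\theta'}-\mathbb P_\theta\|\le\delta$, is equivalent to some $\theta''$ with $|\theta''-\theta|\le C\|\mathbb P_{\theta'}-\mathbb P_\theta\|$.*

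*Proof.* On a connected component of $\Omega$, let $k$ be the maximal dimension of $\operatorname{span}\{\nabla F:F\in\mathcal F\}$. By analyticity it is attained almost everywhere. Fix such a $\theta$ that also has the generic properties in Appendix D.

Choose $F_1,\dots,F_k$ with independent gradients at $\theta$, and complete them to coordinates $(F_1,\dots,F_k,x)$ on a small box in $\Omega$. By maximality of $k$, every $F\in\mathcal F$ is independent of $x$ on this box. For $\theta'$ in the box, let $\theta''$ have coordinates $(F_1(\theta'),\dots,F_k(\theta'),x(\theta))$. It has the same pair laws as $\theta'$, so $\theta''\sim\theta'$ by the proof of Theorem 2. The inverse coordinate map is Lipschitz, which gives the bound.

It remains to show that, for small $\delta$, every $\theta'$ in the statement is equivalent to a point of the box. Otherwise there are counterexamples $\theta_n$ with $\|\mathbb P_{\theta_n}-\mathbb P_\theta\|\to0$. Pass to a subsequence converging to some $\bar\theta$. It has the same pair laws as $\theta$, so $\bar\theta\sim\theta$ by the proof of Theorem 3.

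Let $\Pi_l,\Lambda_l,O$ carry $\bar\theta$ to $\theta$. The rank of the linear map in (8) is invariant under equivalence, so it is maximal at $\bar\theta$, and its kernel varies continuously there. Projecting $\Lambda_l^{-2}-I$ onto the kernel for $\theta_n$ gives positive solutions $\Lambda_{l,n}\to\Lambda_l$ of (8) for large $n$. Applying $\Pi_l,\Lambda_{l,n},O$ to $\theta_n$ yields equivalent networks that converge to $\theta$. This is a contradiction. ∎

*Proof of Theorem 4.* The empirical distribution function of a bivariate sample has uniform error $O_P(N^{-1/2})$ (Kiefer, 1961). Hence $\|\mathbb P_N-\mathbb P_\theta\|=O_P(N^{-1/2})$, and $D$ passes the threshold $N^{-1/3}$ with probability tending to one.

Since $n(D')\ge\sum_ld'_{l-1}$, only finitely many $D'\ne D$ have $n(D')\le n(D)$. For each, the function $\theta'\mapsto\|\mathbb P_{\theta'}-\mathbb P_\theta\|$ is lower semicontinuous on a compact set. It never vanishes, by the proof of Theorem 3, so its minimum is positive. These architectures therefore fail the threshold with probability tending to one, and $D$ is selected.

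On this event $\|\mathbb P_{\hat\theta_N}-\mathbb P_\theta\|\le2\|\mathbb P_N-\mathbb P_\theta\|$. Lemma 7 completes the proof. ∎

*Proof of Corollary 5.* Eliminating $Z_l$ from (2) gives the equivalent system

$$
H_l=B_l+W_l\operatorname{ReLU}(H_{l+1})+S_lr_l\quad(l\le L),\qquad r_{l+1}=\Theta(H_{l+1})\odot W_l^\top r_l\quad(l<L),
$$

together with the equation for $r_1$. By (3), the map $(H_l,r_l)\mapsto(M_lH_l,M_l^{-\top}r_l)$ carries its solutions for $\theta$ bijectively onto those for $\theta'$. This proves part 1.

Near a solution with no zero gate, the masks $P_1,\dots,P_L$ are constant. Downward induction gives $H_l=\mathbb EH_l^P+\operatorname{Cov}(H_l^P)\,r_l$, and each $r_l$ is linear in $r_1$. The system thus reduces to

$$
H_1=\mathbb EH_1^P+\operatorname{Cov}(H_1^P)\,P_1\big(T(y)-A'(P_1H_1)\big).
$$

The Jacobian in $H_1$ of the difference of the two sides is $I+\operatorname{Cov}(H_1^P)\,P_1\operatorname{diag}\big(A''(P_1H_1)\big)P_1$. It is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. By the implicit function theorem, the solution depends smoothly on $\theta$. Part 2 now follows from Theorem 4. ∎
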